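# Observed entropy and rates of convergence in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hellinger semimetric of a diffusion model depends on the sample path, and known entropy theorems for such models replace it by a deterministic semimetric. We show that the entropy computed along the observed path can be used directly, in any dimension and without ergodicity or smoothness. The main result is a pathwise form of Dudley's bound for Itô integrals. It holds for the observed $L_p$ semimetric when $p>2$ and fails when $p=2$. Its constant is of order $\sqrt\kappa$, where $\kappa$ measures how much the state remembers of its past, and this order is sharp. We also construct an estimator that attains the rate given by the observed Hellinger entropy, up to a logarithmic factor, for an arbitrary class of bounded drifts. Posterior distributions attain the same rate under an observed prior mass condition. Both statements fail for path-dependent drifts.

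*Keywords:* Bayesian estimation; chaining; Hellinger semimetric; multidimensional diffusion; random entropy; rate of convergence

## 1. Introduction

Let a process $X$ in $\mathbb R^d$ be recorded continuously on $[0,T]$, and assume that

$$dX_t=\theta(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x_0. \tag{1.1}$$

Here $B$ is a Brownian motion, $\sigma$ is a known invertible matrix function, and the drift $\theta$ ranges over a class $\Theta$. Write $\theta_0$ for the drift that generates the data and $f_\theta=\sigma^{-1}(\theta-\theta_0)$. The likelihood ratio is

$$\Lambda_\theta=\exp\Big(M(f_\theta)-\tfrac12h^2(\theta,\theta_0)\Big),\qquad M(f)=\int_0^Tf(t,X_t)\cdot dB_t,$$

where the *Hellinger semimetric* $h$ is given by

$$h^2(\theta,\theta')=\int_0^T|f_\theta-f_{\theta'}|^2(t,X_t)\,dt .$$

In the Gaussian white noise model $h$ is deterministic, and its covering numbers $N(\varepsilon,\Theta,h)$ govern the problem. They bound the fluctuations of the likelihood (Dudley 1967). If

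$$\log N(\mu,\Theta,h)\le\mu^2, \tag{1.2}$$

then some estimator has error of order $\mu$ (Le Cam 1973; Birgé 1983). So does the posterior for any prior that gives enough mass to a ball around $\theta_0$ (Ghosal and van der Vaart 2007).

For a diffusion, $h$ is random but observed, so (1.2) can still be solved from the data. We ask whether the solution is a rate of convergence. In regression with an exogenous design this follows by conditioning on the design. For a diffusion the design is the whole observation, and conditioning on it leaves no randomness.

The closest earlier work is van der Meulen, van der Vaart and van Zanten (2006), who identify the randomness of $h$ as a central obstacle. They obtain posterior rates by assuming that $h$ lies between two deterministic semimetrics, uniformly over the model, and they compute entropy and prior mass with those. Deterministic domination also underlies the maximal inequalities and likelihood rates of Nishiyama (1999), van der Vaart and van Zanten (2005) and van Zanten (2005). For scalar ergodic diffusions it can be obtained from local time. In higher dimensions, Nickl and Ray (2020) and Giordano and Ray (2022) use periodicity and elliptic regularity. Rohde and Strauch (2010) point out that symmetrization, which leads to random entropy conditions for independent data (Vapnik and Chervonenkis 1971; Giné and Zinn 1984), does not transfer easily to diffusions.

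For general martingales one can use sequential covering numbers (Rakhlin, Sridharan and Tewari 2015; Block, Dagan and Rakhlin 2021), which may be far larger than observed ones. Replacing the noise by an independent copy requires geometric conditions on the class (Garling 1990; Foster, Rakhlin and Sridharan 2017). In discrete time, bounded conditional densities allow the use of distribution-free dimensions (Block *et al.* 2022; Haghtalab, Roughgarden and Shetty 2024), but these do not reflect the realized path.

We show that the Markov property is enough, at a price set by one number $\kappa$, the *memory* of the process. For bounded drifts and constant noise, $\kappa$ is at most of order $d\log T$, whether the diffusion is ergodic, null recurrent or transient. Theorem 2.1 bounds the increments of $M$ over an arbitrary class by an observed entropy integral. Theorem 2.3 justifies (1.2), up to a factor depending on $\kappa$ and a logarithm, for an estimator and for posterior distributions. Theorem 2.4 shows that corrections of this kind are necessary.

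The proof builds nets on one randomly chosen part of the time axis and uses them on another. For independent data such nets go back at least to Lugosi and Nobel (1999); see also Rakhlin, Sridharan and Tsybakov (2017). Here the two parts are dependent, and each time interval used costs $\kappa$ units of information, in the spirit of Russo and Zou (2016). We therefore use few intervals, and subdivide only those on which a net fails, as in a Calderón–Zygmund decomposition. The counterexamples adapt the feedback code of Schalkwijk and Kailath (1966).

Section 2 states the general results, Section 3 applies them, and Section 4 contains their proofs.

## 2. Main results

Probabilities refer to (1.1) with $\theta=\theta_0$. We take the coefficients to be defined for all $t\ge0$, and assume that $X$ is a Markov process with strictly positive, jointly measurable transition densities $q_{s,t}(x,y)$. For $0<s\le t\le T$ put

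$$\rho_{s,t}=\frac{q_{t,t+s}(X_t,X_{t+s})}{q_{t-s,t+s}(X_{t-s},X_{t+s})}.$$

The mean of $\log\rho_{s,t}$ is the mutual information between $X_t$ and $X_{t+s}$ given $X_{t-s}$.

**Assumption 2.1.** *There is a number $\kappa\ge1$ such that, for all $0<s\le t\le T$,*

$$E\big(\rho_{s,t}^{1/3}\mid X_{t-s}\big)\le e^{\kappa/3}\quad\text{almost surely}.$$

This assumption is in force throughout. It does not involve $\Theta$, and it is not a mixing condition: scalar Brownian motion satisfies it with $\kappa=1$ for every $T$.

For a Borel function $f:[0,T]\times\mathbb R^d\to\mathbb R^d$ and a Borel set $S\subset[0,T]$, define

$$\|f\|_{p,S}=\sqrt T\,\Big(\frac1T\int_S|f(t,X_t)|^p\,dt\Big)^{1/p},\qquad h_p(f,g)=\|f-g\|_{p,[0,T]} .$$

We identify $\theta$ with $f_\theta$, so that $h_2=h$. Covering numbers refer to closed balls with centres in the class. Outside Section 3, $C$ denotes a universal constant that may change from line to line.

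**Theorem 2.1.** *Let $2<p\le4$, $r>0$ and $\eta\ge1$. Let $\mathcal F$ be a countable class of functions with $h_p(f,0)<\infty$ almost surely. With probability at least $1-e^{-\eta}$, all $f,g\in\mathcal F$ with $h_p(f,g)\le r$ satisfy*

$$|M(f)-M(g)|\le\frac{C\sqrt\kappa}{(p-2)^3}\int_0^{h_p(f,g)}\sqrt{\log N(\varepsilon,\mathcal F,h_p)+\eta+\log\log\frac{er}{\varepsilon}}\;d\varepsilon. \tag{2.1}$$

Both sides of (2.1) are evaluated on the same path, and no envelope or continuity is required of $\mathcal F$. Write $\psi(\mu)$ for the right side of (2.1) with upper limit $\mu\wedge r$.

**Corollary 2.2.** *Let $\Theta$ be countable and contain $\theta_0$, and apply Theorem 2.1 to $\{f_\theta\}$. On the event of that theorem, let $A\ge1$ and $\mu>0$ be any numbers, possibly depending on the path, such that $4A\psi(\mu)\le\mu^2$ and $h_p(\theta,\theta_0)\le r\wedge A(h(\theta,\theta_0)\vee\mu)$ for all $\theta$. Then*

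$$\Big|\log\Lambda_\theta+\tfrac12h^2(\theta,\theta_0)\Big|\le\tfrac14\,\mu\,\big(h(\theta,\theta_0)\vee\mu\big),\qquad\theta\in\Theta .$$

*In particular, every $\theta$ with $\Lambda_\theta\ge1$, and hence every maximum likelihood estimator, satisfies $h(\theta,\theta_0)\le\mu$.*

*Proof.* The function $\psi$ is nondecreasing and concave, so $\psi(\lambda\mu)\le\lambda\psi(\mu)$ for $\lambda\ge1$. Take $\lambda=A(h(\theta,\theta_0)\vee\mu)/\mu$. □

From now on suppose that, for a constant $K$ and an integer $J\ge2$,

$$|f_\theta-f_{\theta'}|\le K\quad(\theta,\theta'\in\Theta),\qquad 2^J\ge K^2T. \tag{2.2}$$

The choice $1-2/p=1/J$ then gives $h\le h_p\le\sqrt2\,h^{1-1/J}$. For $\mu\ge1$ the corollary therefore applies with $A=\sqrt2$ and $r=K\sqrt T$, and requires only the observed Hellinger entropy, at the cost of a factor $J^3$.

The next theorem uses the entropy at a single radius, so it also covers classes whose entropy integral diverges. It allows $\theta_0\notin\Theta$, provided $h(\theta,\theta_0)<\infty$ almost surely.

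We assume that $(\theta,t,x)\mapsto\theta(t,x)$ is measurable, and that every $\theta$ is the pointwise limit of a sequence from a fixed countable set $\Theta_0\subset\Theta$. Centres of balls are taken in $\Theta_0$. We use jointly measurable versions of the stochastic integrals (Protter 2004: Theorem IV.63). The posterior for a prior $\Pi$ is $\Pi(d\theta\mid X)\propto\Lambda_\theta\,\Pi(d\theta)$. For $\eta\ge1$ set

$$\hat m=\min\big\{m\in\mathbb N:\ m\ge\eta+\log J+4,\ \ \log N(\sqrt m,\Theta,h)\le m\big\},\qquad\hat\mu^2=J(\kappa+J)\,\hat m .$$

Thus $\sqrt{\hat m}$ is the observed solution of (1.2).

**Theorem 2.3.** *Under these conditions the following hold.*

*(i) There is a randomized estimator $\hat\theta$, which does not use $\theta_0$ or $\kappa$, such that with probability at least $1-e^{-\eta}$,*

$$h(\hat\theta,\theta_0)\le4\inf_{\theta\in\Theta}h(\theta,\theta_0)+C\hat\mu .$$

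*(ii) For every prior $\Pi$, with probability at least $1-e^{-\eta}$,*

$$\Pi\big(\theta:h(\theta,\theta_0)\ge C\mu\mid X\big)\le e^{-\mu^2}$$

*simultaneously for all $\mu\ge\hat\mu$ such that $\Pi(\theta:h(\theta,\theta_0)\le\mu)\ge e^{-\mu^2}$.*

The last result describes the limits of these theorems. In it $d=1$, $\sigma=1$, $\eta=1$ and $n\to\infty$.

**Theorem 2.4.** *(i) In each of the settings*

- *(a) $2<p\le4$, $T=e^{3n}$ and a suitable drift with $|\theta_0|\le1$, for which $\kappa\le Cn$;*
- *(b) $p=2$, $T=1/2$ and $\theta_0=0$, for which $\kappa=1$;*

*there is a countable class $\mathcal F\ni0$ of $h_p$-diameter at most $r=4\sqrt n$ such that the integral in (2.1) is at most $C\sqrt n$ on every path, while $P(\sup_{f}M(f)\ge n/C)\to1$.*

*(ii) There are models $\Theta\ni\theta_0$ as in Theorem 2.3, with $\hat m\le C\log n$ on every path, in which every randomized estimator satisfies*

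$$\sup_{\theta\in\Theta}P^\theta\big(h(\hat\theta,\theta)\ge\sqrt n/2\big)\ge\tfrac12-o(1).$$

*Moreover, for a prior with $\Pi\{\theta_0\}=1/2$, we have $\Pi(h(\theta,\theta_0)\ge\sqrt n\mid X)\to1/2$ in probability under $\theta_0$. One can arrange either $\kappa\le n+1$ and $J\le C\log n$, or $\kappa=1$ and $J\le Cn$.*

By part (i), the factor $\sqrt\kappa$ in Theorem 2.1 has the right order, and $p>2$ is necessary even for Brownian motion.

By part (ii), the factor $J(\kappa+J)$ in the posterior bound cannot be of smaller order than $(\kappa+J)/\log(\kappa+J)$. We do not determine its exact order, nor the best power of $p-2$ in (2.1). When deterministic comparison semimetrics exist, the theorem of van der Meulen *et al.* (2006) avoids these factors and uses local entropy.

## 3. Special cases

In this section $\sigma$ is a positive constant times the identity. Constants may depend on $d$ and on the fixed quantities named in each statement.

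### 3.1. Memory of standard models

**Proposition 3.1.** *Assumption 2.1 holds in the following cases.*

*(i) If $\theta_0$ is measurable and $|\theta_0|\le\sigma K_0$, it holds with $\kappa=2+d\log(4+4K_0^2T)$.*

*(ii) If $\theta_0=\theta_0(x)$ is $L$-Lipschitz, it holds with $\kappa=C(d,L,T)$, uniformly in $\sigma$. If also $(\theta_0(x)-\theta_0(y))\cdot(x-y)\le-\lambda|x-y|^2$ for some $\lambda>0$, it holds with $\kappa=C(d,L,\lambda)$ for all $T$.*

*(iii) If $d=1$ and $\theta_0(x)=ax$ with $a\ge0$, it holds with $\kappa=1+aT$.*

*Proof.* By scaling take $\sigma=1$. Positive densities exist by Girsanov's theorem. Hölder's inequality with exponents $3$ and $3/2$ shows that $e^\kappa$ may be any upper bound, at least $e$, for the products $\alpha\beta$, where

$$\alpha=\sup_y\int q_{t,t+s}(y,z)^2\,dz,\qquad\beta=\sup_x\Big(\int\sqrt{q_{t-s,t+s}(x,z)}\,dz\Big)^2 .$$

For $\tau\le s$, a transition density over time $s$ is a mixture of densities over the final time $\tau$. Hence $\alpha\le(2\pi\tau)^{-d/2}\sup ED^2$, where $D$ is the Girsanov density over that final time and the expectation is under Wiener measure. Also, by the Cauchy–Schwarz inequality, $(\int\sqrt q)^2\le\int\omega^{-1}\int\omega q$ for any positive function $\omega$.

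(i) Take $\tau=s/(1+K_0^2s)$, so that $ED^2\le e$. Take $\omega(z)=\exp(|z-x|^2/R^2)$ with $R^2=16s(1+K_0^2s)$. Since

$$|X_{t+s}-X_{t-s}|^2\le8K_0^2s^2+2|B_{t+s}-B_{t-s}|^2,$$

we get $\beta\le e^{1/2}(2\pi R^2)^{d/2}$. Therefore $\alpha\beta\le e^{3/2}(4+4K_0^2s)^d$.

(ii) Subtract the solution of the noiseless equation with the same starting point. The difference $Y$ starts at zero and has drift bounded by $L|Y|$. Thus $ED^2\le(E\exp(6L^2\int_0^\tau|B_u|^2du))^{1/2}$, which is bounded for $\tau\le\tau_0(L)$. This gives $\alpha\le C(s\wedge1)^{-d/2}$.

Itô's formula, applied successively to $|Y|^2,\dots,|Y|^{2d}$, gives $E|Y_{2s}|^{2d}\le C(s\wedge1)^d$. The constant is free of $T$ in the dissipative case. The weight $\omega(y)=1+|y|^{2d}/(s\wedge1)^d$ now gives $\beta\le C(s\wedge1)^{d/2}$.

(iii) The densities are Gaussian, with variance $v(s)=\int_0^se^{2au}du$ over time $s$. Hence $\alpha\beta=\sqrt{2v(2s)/v(s)}\le2e^{as}$. □

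### 3.2. Diffusions without ergodicity

Let $\sigma=1$ and $T\ge3$. Let $\Theta\ni\theta_0$ be a uniformly bounded class of autonomous drifts that coincide outside a set $D\subset\mathbb R^d$. Suppose that $\log N(\varepsilon,\Theta,L_2(Q))\le A\varepsilon^{-\gamma}$ for all probability measures $Q$ on $D$, where $\gamma>0$ is arbitrary. Put $L_T=\int_0^T1_D(X_t)\,dt$.

Taking for $Q$ the normalized occupation measure on $D$ gives $\log N(\sqrt m,\Theta,h)\le A(L_T/m)^{\gamma/2}$. Both $J$ and $\kappa$ are of order $\log T$. Hence, on $\{L_T>0\}$,

$$\frac{\hat\mu}{\sqrt{L_T}}\le C\log T\,\Bigg(L_T^{-1/(2+\gamma)}+\sqrt{\frac{\eta+\log\log T}{L_T}}\Bigg).$$

Up to logarithms, Theorem 2.3 gives the regression rate with the random occupation time as sample size. No limit theorem for $L_T$ or for $h$ is needed.

### 3.3. Perturbed dynamical system with monotone drift

Consider $dX_t=\theta(X_t)\,dt+\sigma\,dB_t$ on $[0,1]$, with $X_0=0$ and $\sigma\to0$. Let $\Theta$ consist of all maps $\theta:\mathbb R^d\to[1,2]^d$ that are nondecreasing for the coordinatewise order and continuous from above. Rational-valued step functions on finite dyadic grids serve as $\Theta_0$.

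These drifts may be discontinuous. For $d\ge2$ they take arbitrary values on any finite antichain, so the class has no finite distribution-free entropy at small radii. Its observed entropy is nevertheless that of a one-dimensional problem.

Let $\Pi_D$ be the law of $(1+F_1,\dots,1+F_d)$, where the $F_i$ are distribution functions of independent Dirichlet processes whose base measure is the uniform probability on $[-1,4]^d$.

**Theorem 3.2.** *Put $\ell=\log(1/\sigma)$ and $\eta=\ell$. With probability tending to one, uniformly in $\theta_0\in\Theta$, the estimator of Theorem 2.3 satisfies*

$$\Big(\int_0^1|\hat\theta-\theta_0|^2(X_t)\,dt\Big)^{1/2}\le C\sigma^{2/3}\ell .$$

*For any prior on $\Theta$ that dominates a fixed positive multiple of $\Pi_D$, the posterior mass of the set of drifts satisfying this bound tends to one in probability.*

*Proof.* Put $\Delta=10^3\sigma^2\ell$. With probability tending to one, every coordinate of $\sigma B$ oscillates by at most $\Delta/6$ on each interval $[k\Delta,(k+1)\Delta]$ that meets $[0,1]$. On this event $X$ stays in $[-1/3,7/3]^d$, and coordinatewise

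$$X_t-X_s\ge(t-s)/2\qquad\text{whenever }t-s\ge\Delta. \tag{3.1}$$

Let $v(t)=\theta_i(X_t)$ and $\bar v(t)=\sup_{s\le t}v(s)$, with $\bar v=1$ at negative times. By (3.1), $\bar v(t-\Delta)\le v(t)\le\bar v(t)$, so $\int_0^1(\bar v-v)^2\le\Delta$. Nondecreasing functions from $[0,1]$ to $[1,2]$ have $L_2$ entropy at most $C/\varepsilon$ (van der Vaart and Wellner 1996: Theorem 2.7.5). Consequently

$$\log N(\varepsilon,\Theta,\sigma h)\le C/\varepsilon\qquad\text{for }\varepsilon\ge C\sqrt\Delta .$$

Thus $\hat m\le C\sigma^{-2/3}$. Since $J$ and $\kappa$ are of order $\ell$, we have $\hat\mu\le C\sigma^{-1/3}\ell$, which proves the first assertion.

For the prior mass, apply this construction to one coordinate of $\theta_0$ and let $n=\lceil\sigma^{-2/3}\rceil$. For $1\le l\le n$ put $t_l=\inf\{t\in[0,1]:\bar v(t)\ge1+l/n\}$ and $z_l=X_{t_l}$. If there is no such time, put $t_l=\infty$ and $z_l=(3,\dots,3)$.

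Partition $[-1,4]^d$ into equal cubes of side between $\Delta/8$ and $\Delta/4$. If $z$ lies in the cube of $z_l$, then (3.1) gives $1\{z\le X_t\}=1\{t_l\le t\}$ for $|t-t_l|\ge\Delta$.

Merge the unoccupied cubes into one cell, leaving $k\le n+1$ cells. Suppose the masses that $F_i$ gives to the cells are within $\ell_1$-distance $2/n$ of the empirical frequencies of the $z_l$. Then $1+F_i(X_\cdot)$ is within $3/n+3\sqrt\Delta$ of $v$ in $L_2[0,1]$.

The Dirichlet density of these masses is at least the product of its parameters, hence at least $(\Delta/40)^{dk}$. The required set has volume at least $n^{-(k-1)}/(k-1)!$. By independence of the coordinates,

$$\Pi_D\big(h(\theta,\theta_0)\le C\sigma^{-1/3}\big)\ge e^{-Cn\ell}.$$

Apply Theorem 2.3(ii) with $\mu$ a large multiple of $\sigma^{-1/3}\ell$. □

## 4. Proofs

### 4.1. Proof of Theorem 2.1

For a finite union $S$ of dyadic intervals, write $M_S(f)=\int_Sf(t,X_t)\cdot dB_t$. If $S$ or $f$ is random with countably many values, $M_S(f)$ is defined by substituting those values. Put $\delta=1/2-1/p$. Hölder's inequality gives

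$$\|f\|_{2,S}\le(|S|/T)^\delta\,\|f\|_{p,S}. \tag{4.1}$$

The intervals of *level* $j\ge0$ are $[i2^{-j}T,(i+1)2^{-j}T)$ for $0\le i<2^j$. For $I=[t-s,t)$ put $I^*=(t-s,t+s)$.

Toss a fair coin for every such interval, independently of each other and of $X$. The parity of $i$ and the coin divide the intervals of level $j$ into four *groups*, indexed by $c$. Let $D_{j,c}$ be the union of group $c$. Let $D'_{j,c}$ be the union of the group with the same parity and the opposite coin. As $I$ ranges over group $c$, the sets $I^*$ are pairwise disjoint and do not meet $D'_{j,c}$.

Enumerate the finite subsets of $\mathcal F$. Let $\mathcal N(j,c,\varepsilon,w)$ be the first one that has at most $e^w$ elements and is an $\varepsilon$-net of $\mathcal F$ for $\|\cdot\|_{p,D'_{j,c}}$. If there is none, use a fixed singleton. Given the coins, this net depends only on the path over $D'_{j,c}$.

We need two lemmas, whose proofs follow in Sections 4.2 and 4.3. Put $c_0=10^4$.

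**Lemma 4.1.** *Let $2\le p\le4$ and $w\ge1$. Fix a level $j$ and a path for which $\log N(\varepsilon,\mathcal F,h_p)\le w$. With probability at least $1-e^{-w}$ over the coins, the following holds. For every $f\in\mathcal F$ and every $c$ there are $g\in\mathcal N(j,c,\varepsilon,w)$ and at most $c_0w$ exceptional intervals of group $c$ such that $\|f-g\|_{p,U}\le10\varepsilon$, where $U$ is the union of the other intervals of the group.*

**Lemma 4.2.** *Let $S$ be the union of at most $n$ fixed intervals $I$ for which the sets $I^*$ are disjoint. Let $u$ be a random element of a countable set of integrands, measurable with respect to the path outside $\bigcup I^*$. Then, for all real $\lambda$,*

$$E\exp\big(\lambda M_S(u)-2\lambda^2\|u\|_{2,S}^2\big)\le e^{\kappa n/4}. \tag{4.2}$$

*Consequently, for $v,y>0$,*

$$P\big(|M_S(u)|>v\sqrt{8y},\ \|u\|_{2,S}\le v\big)\le2e^{\kappa n/4-y}. \tag{4.3}$$

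*Step 1: reduction to a finite class.* For $\mathcal F'\subset\mathcal F$ we have $N(\varepsilon,\mathcal F',h_p)\le N(\varepsilon/2,\mathcal F,h_p)$. The theorem for finite $\mathcal F'$ therefore gives (2.1) for pairs in $\mathcal F'$, with the entropy of $\mathcal F$ and twice the constant. These events decrease as $\mathcal F'$ increases to $\mathcal F$, so we may assume that $\mathcal F$ is finite.

Whenever $e^w\ge|\mathcal F|$, we take the net to be $\mathcal F$ itself. In Lemma 4.1 we then take $g=f$ and no exceptional intervals.

*Step 2: a good event.* Put $\varepsilon_k=r2^{-k}$. Consider indices $\nu=(k,m,a,c)$, where $k,a\ge0$ are integers, $c$ is a group, and $m$ is a power of two with $m\ge\eta+2\log(k+1)+4$. Set

$$j_\nu=\log_2m+a,\qquad w_\nu=m(a+1),\qquad n_\nu=8c_0w_\nu,\qquad\mathcal N_\nu=\mathcal N(j_\nu,c,\varepsilon_k,w_\nu),$$

and $D_\nu=D_{j_\nu,c}$. Summing geometric series gives

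$$\sum_\nu e^{-w_\nu}\le7e^{-\eta-4}\sum_{k\ge0}(k+1)^{-2}\le\tfrac14e^{-\eta}. \tag{4.4}$$

Let $\nu'=(k',m',a',c')$ satisfy $j_{\nu'}\le j_\nu$. Call $S$ *admissible* if it is a union of at most $n_\nu$ intervals of level $j_\nu$ and $S\subset D_\nu\cap D_{\nu'}$. That level has $m2^a$ intervals and $n_\nu\ge m$, so there are at most $(e2^a)^{n_\nu}\le e^{n_\nu(a+1)}$ admissible sets.

Each interval $I$ of an admissible set lies in an interval $I'$ of the group of $\nu'$, and then $I^*\subset I'^*$. Hence both $\mathcal N_\nu$ and $\mathcal N_{\nu'}$ are determined by the coins and the path outside $\bigcup I^*$. Define

$$v=420(\varepsilon_k\vee\varepsilon_{k'})\,2^{-\delta(a+a')/4},\qquad y=n_\nu(\kappa/4+a+1)+2w_\nu+2w_{\nu'}+1 .$$

Condition on the coins, and list each net in a fixed order, with repetitions if necessary. By (4.3) and a union bound, except with probability $e^{-w_\nu-w_{\nu'}}$,

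$$\|g-g'\|_{2,S}\le v\quad\Longrightarrow\quad|M_S(g-g')|\le v\sqrt{8y}\le Cv\,(1+a+a')\sqrt{\kappa(m\vee m')} \tag{4.5}$$

for all admissible $S$, all $g\in\mathcal N_\nu$ and all $g'\in\mathcal N_{\nu'}$.

By (4.4), there is an event of probability at least $1-e^{-\eta}$ on which (4.5) holds for all such pairs of indices, and the conclusion of Lemma 4.1 holds for every $\nu$ with $\log N(\varepsilon_k,\mathcal F,h_p)\le m$. We work on this event from now on.

*Step 3: approximation.* Let $m_k$ be the least power of two that is at least both $\log N(\varepsilon_k,\mathcal F,h_p)$ and $\eta+2\log(k+1)+4$. Fix $f$ and $k$, and consider the indices $\nu=(k,m_k,a,c)$. Let $g_\nu(f)\in\mathcal N_\nu$ be supplied by Lemma 4.1.

At depth $a=0$, declare all $m_k$ intervals of level $\log_2m_k$ active. At each depth, accept the active intervals that are not exceptional. Declare the two halves of every other active interval active at the next depth.

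At most $n_\nu$ intervals are active at depth $a$. By Step 1 the procedure ends after finitely many steps. Let $S_\nu(f)$ be the union of the intervals of group $c$ accepted at depth $a$. These sets partition $[0,T)$, and

$$\|f-g_\nu(f)\|_{p,S_\nu(f)}\le10\varepsilon_k,\qquad\frac{|S_\nu(f)|}{T}\le8c_0(a+1)2^{-a}\le16c_0\,2^{-a/2}. \tag{4.6}$$

Define $M^k(f)=\sum_\nu M_{S_\nu(f)}(g_\nu(f))$. Since $m_k\to\infty$, Step 1 gives $M^k(f)=M(f)$ for all large $k$.

*Step 4: chaining.* Let $k'\in\{k,k+1\}$ and $h_p(f,f')\le\varepsilon_k$. Then

$$M^k(f)-M^{k'}(f')=\sum_{\nu,\nu'}M_{S}\big(g_\nu(f)-g_{\nu'}(f')\big),\qquad S=S_\nu(f)\cap S_{\nu'}(f').$$

Each $S$ is admissible, after interchanging $\nu$ and $\nu'$ if necessary. By (4.6), the integrand has $\|\cdot\|_{p,S}$-norm at most $21\varepsilon_k$, and $|S|/T\le16c_02^{-(a+a')/4}$. Since $(16c_0)^\delta\le20$, inequality (4.1) verifies the premise of (4.5). Therefore

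$$
\begin{aligned}
|M^k(f)-M^{k'}(f')|&\le C\varepsilon_k\sqrt{\kappa(m_k\vee m_{k'})}\sum_{a,a'\ge0}(1+a+a')2^{-\delta(a+a')/4}\\
&\le C\delta^{-3}\varepsilon_k\sqrt{\kappa(m_k\vee m_{k'})}.
\end{aligned}
$$

Suppose $\varepsilon_{l+1}<h_p(f,g)\le\varepsilon_l$. Apply this bound to $M^l(f)-M^l(g)$, and to $M^k(f)-M^{k+1}(f)$ and $M^k(g)-M^{k+1}(g)$ for $k\ge l$. We obtain

$$|M(f)-M(g)|\le C\delta^{-3}\sqrt\kappa\sum_{k\ge l}\varepsilon_k\sqrt{m_k}.$$

The term $\varepsilon_k\sqrt{m_k}$ is at most a universal multiple of the integral of the integrand in (2.1) over $[\varepsilon_{k+2},\varepsilon_{k+1}]$. Also $\delta\ge(p-2)/8$. Finally, $M(f)=M(g)$ almost surely on $\{h_p(f,g)=0\}$. This proves the theorem. □

### 4.2. Proof of Lemma 4.1

Choose an $\varepsilon$-net $\mathcal M$ for $h_p$ with at most $e^w$ elements, without looking at the coins. Fix $c$, and let $\mathcal I$ be the set of intervals of level $j$ with the parity of $c$. The formula

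$$\varrho(f,g)^p=\sum_{I\in\mathcal I}\min\big(\|f-g\|_{p,I}^p,\ \varepsilon^p/w\big)$$

defines a semimetric $\varrho\le h_p$ that does not depend on the coins.

Take $u,u'\in\mathcal M$ with $\varrho(u,u')>8\varepsilon$. The numbers $b_I=\min(1,w\|u-u'\|_{p,I}^p/\varepsilon^p)$ sum to more than $8^pw$. Since $(1+e^{-b})/2\le e^{-b/4}$ on $[0,1]$,

$$P\big(\|u-u'\|_{p,D'_{j,c}}\le3\varepsilon\big)\le P\Big(\sum_{I\subset D'_{j,c}}b_I\le3^pw\Big)\le e^{3^pw-8^pw/4}\le e^{-7w}.$$

The union of these events over all such pairs and all four groups has probability at most $4e^{-5w}\le e^{-w}$. Suppose that none occurs.

The set $\mathcal M$ is an $\varepsilon$-net for $\|\cdot\|_{p,D'_{j,c}}$, so $\mathcal N(j,c,\varepsilon,w)$ is one too. Given $f$, choose $g$ in the latter net with $\|f-g\|_{p,D'_{j,c}}\le\varepsilon$. Choose $u,u'\in\mathcal M$ within $h_p$-distance $\varepsilon$ of $f$ and $g$, respectively.

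Then $\|u-u'\|_{p,D'_{j,c}}\le3\varepsilon$. Hence $\varrho(u,u')\le8\varepsilon$ and $\varrho(f,g)\le10\varepsilon$. Call $I$ exceptional if $\|f-g\|_{p,I}^p>\varepsilon^p/w$. There are at most $10^pw\le c_0w$ such intervals, and on the others the truncation in $\varrho$ has no effect. □

### 4.3. Proof of Lemma 4.2

For $I=[t-s,t)$ write $\rho_I=\rho_{s,t}$, and put $\rho=\prod_I\rho_I$. Let $\mathcal G$ be generated by the path outside $\bigcup I^*$.

By the Markov property, the joint law of this outer path and the paths $\gamma_I$ on the closures of the intervals $I$ is a product of kernels in time order. The factor belonging to $I^*$ is

$$P_{t-s,x}(d\gamma_I)\,q_{t,t+s}(\gamma_I(t),z)\,dz .$$

Here $x$ and $z$ are the positions at times $t-s$ and $t+s$, and $P_{t-s,x}$ is the conditional law of $\gamma_I$ given $X_{t-s}=x$. Dividing by $\rho_I$ changes this factor to

$$P_{t-s,x}(d\gamma_I)\,q_{t-s,t+s}(x,z)\,dz .$$

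Thus $dQ=\rho^{-1}dP$ defines a probability measure that agrees with $P$ on $\mathcal G$. Under $Q$, given $\mathcal G$, the paths $\gamma_I$ are independent with laws $P_{t-s,X_{t-s}}$.

Because $\sigma$ is invertible, $M_I(f)$ is almost surely a measurable function of $\gamma_I$ for each fixed $f$. Given $\mathcal G$, the function $u$ is fixed. Put $Z=4\lambda M_S(u)-8\lambda^2\|u\|_{2,S}^2$. The exponential supermartingale inequality on each interval gives $E(e^Z/\rho)=E_Qe^Z\le1$.

Successive conditioning and Assumption 2.1 give $E\rho^{1/3}\le e^{\kappa n/3}$. By Hölder's inequality,

$$Ee^{Z/4}\le\big(E(e^Z/\rho)\big)^{1/4}\big(E\rho^{1/3}\big)^{3/4}\le e^{\kappa n/4}.$$

This is (4.2). Markov's inequality with $\lambda=\pm\sqrt{y/2}\,/v$ gives (4.3). □

### 4.4. Proof of Theorem 2.3

Take $p=2$, and write $\|\cdot\|_S$ for $\|\cdot\|_{2,S}$, omitting $S$ when it is the whole interval. For each integer $m\ge\eta+\log J+4$, use the nets $\mathcal N(j,c,\sqrt m,m)$ with $0\le j\le J$, chosen within $\Theta_0$. They depend only on differences of drifts, so they can be computed without knowing $\theta_0$. Finitely many closed balls that cover $\Theta_0$ also cover $\Theta$, so Lemma 4.1 applies to all of $\Theta$.

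Let $b=4(J+1)$ be the number of pairs $(j,c)$. A *piece* of type $(j,c)$ is a pair $(S,g)$, where $S$ is a possibly empty union of at most $8c_0m$ intervals of that group and $g$ belongs to its net. There are at most $e^{CJm}$ pieces.

A *patchwork* is a function $G=\sum g1_S$ formed from one piece of each type, with the sets $S$ partitioning $[0,T)$. Put $M(G)=\sum M_S(g)$.

Apply Lemma 4.1 conditionally on $X$, with $m=\hat m$, at levels $0,\dots,J-1$. The total failure probability is at most $e^{-\eta-4}$. For each $\theta$, run the procedure of Step 3 from level $0$, and accept all remaining intervals at level $J$. By (2.2), any piece of level $J$ satisfies $\|f_\theta-g\|_S^2\le8c_0mK^2T2^{-J}\le8c_0m$. Thus every $\theta$ has a patchwork $G_\theta$ whose pieces all satisfy

$$\|f_\theta-g\|_S^2\le C\hat m. \tag{4.7}$$

For each fixed $m$, define the following sums over all pieces:

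$$U_m=\sum\exp\Big(\tfrac1{16}|M_S(g)|-\tfrac1{128}\|g\|_S^2\Big),\qquad V_m(\theta)=\sum\exp\big(bM_S(f_\theta-g)-2b^2\|f_\theta-g\|_S^2\big).$$

By (4.2), both have expectation at most $e^{C(\kappa+J)m}$. Markov's inequality and Fubini's theorem show that, except with probability $2e^{-m}$,

$$U_m\le e^{C(\kappa+J)m},\qquad\int V_m\,d\Pi\le e^{C(\kappa+J)m}. \tag{4.8}$$

Summing over $m$, we see that (4.7) and (4.8) hold for $m=\hat m$ with probability at least $1-e^{-\eta}/2$. On this event every piece satisfies

$$|M_S(g)|\le\tfrac18\|g\|_S^2+C(\kappa+J)\hat m. \tag{4.9}$$

*Part (i).* Let $\hat G$ maximize $M(G)-\frac12\|G\|^2$ over the finite, nonempty set of patchworks with $m=\hat m$. Up to a term that does not depend on $G$, this criterion is a sum of log-likelihoods over time intervals. The maximization therefore does not require $\theta_0$. Choose $\hat\theta\in\Theta_0$ to minimize $\|f_\theta-\hat G\|$ to within $1$.

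By (4.9), $|M(G)|\le\frac18\|G\|^2+C\hat\mu^2$ for every patchwork. Hence

$$\tfrac38\|\hat G\|^2\le\tfrac58\|G_\theta\|^2+C\hat\mu^2 .$$

By (4.7), $\|G_\theta\|\le h(\theta,\theta_0)+C\hat\mu$. It follows that, for every $\theta$,

$$h(\hat\theta,\theta_0)\le2\|\hat G\|+h(\theta,\theta_0)+1\le4h(\theta,\theta_0)+C\hat\mu .$$

*Part (ii).* For each piece of $G_\theta$, (4.7) and (4.9) give

$$M_S(g)\le\tfrac14\|f_\theta\|_S^2+C(\kappa+J)\hat m,\qquad M_S(f_\theta-g)\le Cb\hat m+b^{-1}\log V_{\hat m}(\theta).$$

Adding over the $b$ pieces yields $M(f_\theta)\le\frac14h^2(\theta,\theta_0)+C\hat\mu^2+\log V_{\hat m}(\theta)$. By (4.8),

$$\int e^{h^2(\theta,\theta_0)/4}\Lambda_\theta\,d\Pi(\theta)\le e^{C\hat\mu^2}. \tag{4.10}$$

The variable $W=\int\exp(-M(f_\theta)-\frac12h^2(\theta,\theta_0))\,d\Pi(\theta)$ has mean at most one. Thus $W\le2e^\eta$ except with probability $e^{-\eta}/2$. For every $\mu$ as in the theorem, the Cauchy–Schwarz inequality then gives

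$$\int\Lambda_\theta\,d\Pi\ge\frac1W\Big(\int e^{-h^2(\theta,\theta_0)/2}\,d\Pi\Big)^2\ge\tfrac12e^{-\eta-3\mu^2}\ge e^{-4\mu^2}.$$

Divide (4.10) by this bound and apply Markov's inequality under the posterior. □

### 4.5. Proof of Theorem 2.4

Let $P$ be the law of the solution of $dZ_t=Z_t\,dt+dB_t$, $Z_0=0$, on $[0,n]$. For $y\in\mathbb R$ put $U_t^y=ye^t-Z_t$. Let $P^y$ be the law obtained by adding the drift $2U_t^y$. Itô's formula gives

$$\frac{dP^y}{dP}=\exp\big(n+y^2-(U_n^y)^2\big).$$

Integrating against $\pi=N(0,1/2)$ shows that

$$\int P^y\,\pi(dy)=P. \tag{4.11}$$

Under $P^y$ we have $dU^y=-U^y\,dt-d\tilde B$ for a Brownian motion $\tilde B$, and $U_0^y=y$. So under $\pi(dy)P^y$ the process $U=U^y$ is a stationary Ornstein–Uhlenbeck process with variance $1/2$.

Write $[u]_R$ for the truncation of $u$ to $[-R,R]$, and put $f_y(t,z)=2[ye^t-z]_R$. Let $\mathcal F_R$ consist of $0$ and the functions $f_y$ with rational $y$.

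These functions increase with $y$. With $\Phi(y)=n^{-1}\int_0^nf_y(t,Z_t)\,dt\in[-2R,2R]$, we therefore have

$$h_p(f_y,f_{y'})\le4R\sqrt n\,\big(|\Phi(y)-\Phi(y')|/(4R)\big)^{1/p}.$$

Hence, on every path,

$$N(\varepsilon,\mathcal F_R,h_p)\le2+(4R\sqrt n/\varepsilon)^p. \tag{4.12}$$

*Part (i).* Take $R=1$. By (4.12) the entropy integral is at most $C\sqrt n$. Under $\pi(dy)P^y$, the ergodic theorem gives

$$\frac{M(f_y)}n=\frac4n\int_0^nU_t[U_t]_1\,dt+\frac2n\int_0^n[U_t]_1\,d\tilde B_t\longrightarrow4E\,U_0[U_0]_1>0$$

in probability. For each real $y$, approximation by rationals shows that $M(f_y)\le\sup_{\mathcal F_1}M$ almost surely. By (4.11), $P(\sup_{\mathcal F_1}M\ge n/C)\to1$.

For (a), put $X_t=\sqrt{T/n}\,Z_{nt/T}$ with $T=e^{3n}$, and replace each $f$ by $\sqrt{n/T}\,f(nt/T,\sqrt{n/T}\,x)$. This leaves $M$ and $h_p$ unchanged. The drift of $X$ along its path is at most $\sqrt n\,e^{-n/2}\sup_t|e^{-t}Z_t|$, which tends to zero in probability. Truncating the drift to $[-1,1]$ therefore changes the path only on an event of vanishing probability. Proposition 3.1(i) gives $\kappa\le Cn$.

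For (b), put $u=(1-e^{-2t})/2$ and $X_u=e^{-t}Z_t$. This is a standard Brownian motion, which we continue up to $T=1/2$. Replace $f$ by $e^tf(t,e^tx)1\{t\le n\}$. This leaves $M$ and $h_2$ unchanged.

*Part (ii).* Take $R=\log n$ and $\theta_0(t,z)=z$. Let $\Theta$ consist of $\theta_0$ and the drifts $\theta_y=\theta_0+f_y$, $y\in\mathbb R$. Then $\kappa\le n+1$ by Proposition 3.1(iii), and we may take $J\le C\log n$. By (4.12), $\hat m\le C\log n$.

The laws $P^{\theta_y}$ and $P^y$ agree until $|U^y|$ exceeds $R$. Under $\pi(dy)P^y$, the maximum of $|U|$ on $[0,n]$ is of order $\sqrt{\log n}$ in probability. The joint laws $\pi(dy)P^{\theta_y}$ and $\pi(dy)P^y$ are thus at total variation distance $o(1)$, and under either one $h^2(\theta_y,\theta_0)/n\to2$ in probability.

For an estimator $\hat\theta$, let $H=\{h(\hat\theta,\theta_0)<\sqrt n/2\}$. By (4.11) and the triangle inequality,

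$$\int P^{\theta_y}\big(h(\hat\theta,\theta_y)\ge\sqrt n/2\big)\,\pi(dy)\ge P(H)-o(1).$$

The error probability at $\theta_0$ is $1-P(H)$, and the lower bound follows.

The same total variation estimate, together with (4.11), shows that

$$\int\Lambda_{\theta_y}\,\pi(dy)\qquad\text{and}\qquad\int\Lambda_{\theta_y}1\{h(\theta_y,\theta_0)\ge\sqrt n\}\,\pi(dy)$$

both tend to $1$ in $L_1(P)$. This proves the posterior assertion for the prior that gives mass $1/2$ to $\theta_0$ and distributes the rest according to $\pi$.

Finally, the time change used in (b) preserves all likelihood ratios and Hellinger distances. It turns the model into one with $\kappa=1$ and $K\le4Re^n$, so that $J\le Cn$. □
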